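\documentclass{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dg}{dg}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Gradient Descent on Wide ReLU Networks Converges to Corners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the global minimum reached by training an overparametrized ReLU network is a smooth point of the loss. For networks with at least two hidden layers of width $m$, almost all inputs and all labels, the answer is typically no. Gradient descent with a constant step, and shuffled SGD with momentum and a small step, converge to minima at which order $\sqrt m$ preactivations are exactly zero and the Hessian does not exist. For gradient descent there is a sharp threshold: all the zeros disappear once the residual contracts by a factor below $1/2$ per step. For one hidden layer we determine the limit of the number of zeros divided by $\sqrt m$.
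\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Gradient descent (GD) and its stochastic version (SGD) drive the loss of a wide ReLU neural network (NN) to zero \cite{Du,AZLS,PC}. Much less is known about the local structure of the minimum they reach. The parameter space is divided into activation regions, and the loss is a polynomial on each of them. We call a parameter vector a \emph{corner} if the preactivation of some neuron on some training input vanishes.

There are good reasons to expect training to avoid corners. For almost every step size, randomly initialized iterates almost surely never meet a nonsmooth point \cite{BHS}. A wide network stays close to its linearization \cite{JGH,COB}, which has no corners. And at zero loss no force remains that could hold a neuron on a kink. Accordingly, analyses of the minimum often assume that it is twice differentiable, see e.g.\ \cite[Definition~1 and Theorem~1]{Nacson}.

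The experiments of Polaczyk and Cyranka \cite[Section~6]{PC} point the other way. Their shallow networks ended training with many numerically vanishing preactivations, apparently at points where several regions meet. They reported that they knew of no explanation.

\subsection{Main Contribution.}
We prove that convergence to corners occurs in exact arithmetic, and that for deep networks it is the typical outcome of training. We find the order of the number of zeros and the step size at which they disappear. The mechanism is as follows. One sample pushes a preactivation down whenever it is positive, while the other samples push it up. Both forces decay at the rate of the residual, so their ratio stabilizes. The preactivation then changes sign infinitely often and tends to zero.

\subsection{Informal statements.}
The data and the depth are fixed, the inputs are generic, and the width $m$ tends to infinity. The weights are Gaussian at initialization, in the neural tangent parametrization. Let $\lambda_1$ and $\lambda_N$ be the smallest and largest eigenvalues of the limiting tangent kernel $K$, and let $\eta$ be the step size. WHP means with probability tending to one.

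\begin{theorem}[Informal Theorems~\ref{T:deep} and~\ref{T:none}]
Consider GD on a NN with at least two hidden layers. Let $\eta<2/(\lambda_1+\lambda_N)$ lie outside a finite set.
\begin{enumerate}
\item If $\eta\lambda_1<1/2$, the limit has order $\sqrt m$ zero preactivations, and WHP the loss has no Hessian there.
\item If $\eta\lambda_1>1/2$, then WHP the limit has no zero preactivation.
\end{enumerate}
\end{theorem}

\begin{theorem}[Informal Theorem~\ref{T:sgd}]
For the same networks, the first conclusion holds for SGD with any batch size, any order of the samples within each epoch and any momentum, with probability as close to one as desired if the step is small enough.
\end{theorem}

\begin{theorem}[Informal Theorem~\ref{T:shallow}]
For one hidden layer, the limit of GD has $(\kappa(r_0)+o(1))\sqrt m$ zero preactivations, where $r_0$ is the initial residual and $\kappa$ is given by a scalar recursion. An explicit criterion decides whether $\kappa$ vanishes.
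\end{theorem}

\subsection*{The threshold.}
At late times a captured preactivation computes a $\beta$-expansion in base $1/q$, where $q=1-\eta\lambda_1$, much as in the converters of \cite{DDGV}. The value $1/2$ reflects the classical fact that the sums $\sum_t\pm q^t$ fill an interval exactly when $q\ge1/2$.

\subsection*{The role of depth.}
An exact zero requires control of one neuron at all times. In a deep network the gates above that neuron may keep switching forever, and we cannot show that their effect on it is small. We show that it is \emph{bounded}, with no logarithmic loss. A positive fraction of the neurons near a kink receive a backpropagated signal large enough to dominate this effect.

\begin{table}[ht]
\small\centering
\caption{Results on kinks of trained ReLU networks.}
\begin{tabular}{lll}
\toprule
\textbf{Work}&\textbf{Setting}&\textbf{Finding}\\
\midrule
\cite{LvB}&landscape of the hinge loss&nonsmooth minima at positive loss\\
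\cite{MBG,Williams}&shallow, feature learning&kinks accumulate, often at inputs\\
\cite{LJM}&shallow, mean field, weight decay&finitely many limiting directions\\
\cite{PC}&shallow, experiments&numerical zeros at zero loss\\
\midrule
This paper&deep, GD and SGD, kernel regime&order $\sqrt m$ exact zeros at zero loss\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other Related Work.}
In continuous time, motion along a kink is a sliding mode in the sense of Filippov \cite{Fil}. Attraction of kinks to inputs in univariate networks is described in \cite{Williams}. For orthogonal inputs, gradient flow freezes a preactivation when it reaches zero \cite{BPF}, whereas a discrete step jumps over zero. Finitely many transversal crossings of kinks by GD are analyzed in \cite{LZY}. Stability of nondifferentiable minima is studied in \cite{MMS}, and nonsmooth critical points of overparametrized networks in \cite{KMTM}. We know of no earlier result that gives the number of exact zeros at the interpolating limit of GD or SGD.

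We use several known tools: convergence of the tangent kernel \cite{JGH,Arora,Yang}, its stability near initialization \cite{Du,AZLS}, and Gaussian conditioning as in \cite{Bolt,Yang}. For shallow networks, a bound of order $\sqrt m$ on the number of changed gates goes back to \cite{Du}.

\subsection{Organization of this paper}
Section~\ref{S:prelim} fixes the setting. Section~\ref{S:scalar} analyzes a scalar model of one preactivation. Section~\ref{S:pattern} gives the estimates that reduce the network to this model. Sections~\ref{S:gd} and~\ref{S:sgd} contain the main theorems, and Section~\ref{S:concl} lists open questions. Longer proofs are in the appendices.

\section{Preliminaries}\label{S:prelim}

Fix $N,d\ge3$, inputs $x_1,\dots,x_N\in\RR^d$ forming the rows of $X$, and labels $y\in\RR^N$. Let $\phi$ be the ReLU. The NN has $L\ge1$ hidden layers of width $m$:
\[
h^0_i=\sqrt m\,x_i,\qquad z^l_i=m^{-1/2}W^lh_i^{l-1},\qquad h^l_i=\phi(z_i^l),\qquad f_i=m^{-1/2}\ip{v}{h^L_i}.
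\]
At initialization all entries of $W^1,\dots,W^L,v$ are independent $\mathcal N(0,1)$. The output layer $v$ is either trained ($\nu=1$) or frozen ($\nu=0$), and $\theta\in\RR^D$ collects the trained weights. Set $r=f-y$, $\calL=\frac12\|r\|^2$ and
\[
Z(\theta)=\#\{(l,i,\alpha)\colon z^l_{i\alpha}(\theta)=0\}.
\]
The \emph{gates} are $\Gamma^l_i=\dg(\one\{z^l_i>0\})$. Backpropagation computes
\[
b^L_i=v,\qquad \delta^l_i=\Gamma^l_ib^l_i,\qquad b_i^{l-1}=m^{-1/2}(W^l)^T\delta^l_i .
\]
The rows of the Jacobian $J(\theta)\in\RR^{N\times D}$ consist of $\nabla_{W^l}f_i=m^{-1}\delta^l_i(h_i^{l-1})^T$ and, if $\nu=1$, of $\nabla_vf_i=m^{-1/2}h^L_i$. We study the iteration
\begin{equation}\label{eq:alg}
\theta_{t+1}=\theta_t+\beta(\theta_t-\theta_{t-1})-\eta(1-\beta)J(\theta_t)^TE_t\,r(\theta_t),\qquad \theta_{-1}=\theta_0 .
\end{equation}
Here $\beta\in[0,1)$ is the momentum and the diagonal $0/1$ matrix $E_t$ selects a batch. An epoch has $n$ steps and uses each sample once, so $E_{en}+\dots+E_{en+n-1}=I$ for every $e\ge0$. GD is the case $n=1$, $\beta=0$.

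Only $m$ tends to infinity. We write $O_P(1)$ for a tight sequence and $o_P(1)$ for one that tends to zero in probability. The notation $U\lesssim V$ means $U\le C_mV$, where $C_m=O_P(1)$ does not depend on neuron indices, on time, or on the point $\theta$ under consideration.

Let $\Sigma^1=XX^T$. For $g\sim\mathcal N(0,\Sigma^l)$ set $\Sigma^{l+1}_{ik}=\EE\phi(g_i)\phi(g_k)$ and $\Pi^l_{ik}=\PP(g_i>0,g_k>0)$. With $\circ$ denoting the entrywise product, let
\[
B^l=\Pi^l\circ\dots\circ\Pi^L,\qquad K=\sum_{l=1}^L\Sigma^l\circ B^l+\nu\Sigma^{L+1}.
\]
It is known (\cite[proof of Theorem~3.1]{Arora}, \cite{Yang}) that at initialization
\begin{equation}\label{eq:gram}
m^{-1}\ip{h^l_i}{h^l_k}\to\Sigma^{l+1}_{ik},\qquad m^{-1}\ip{\delta^l_i}{\delta^l_k}\to B^l_{ik}\qquad\text{in probability.}
\end{equation}
Hence $J(\theta_0)J(\theta_0)^T\to K$, and $r(\theta_0)$ converges in law to $\mathcal N(-y,\Sigma^{L+1})$. Also $\|W^l\|_{op},\|v\|\lesssim\sqrt m$, so $\|h^l_i\|,\|b^l_i\|\lesssim\sqrt m$.

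If no two inputs are parallel, the functions $w\mapsto\phi(\ip{x_k}w)$ are singular along distinct hyperplanes and thus linearly independent. The same holds for the indicators $\one\{\ip{x_k}w>0\}$. By induction and Schur's product theorem, $\Sigma^{l+1}$, $B^l$, $\Sigma^l\circ B^l$ ($l\ge1$) and $K$ are then positive definite.

\begin{assumption}\label{A:data}
Any $\min(N,d)$ inputs are linearly independent, no two inputs are orthogonal, and no eigenvector of $K$ has a zero entry.
\end{assumption}

This assumption is in force throughout. The next lemma is proved in Appendix~\ref{A:generic}.

\begin{lemma}\label{L:generic}
Assumption~\ref{A:data} holds for Lebesgue almost every $X$.
\end{lemma}

An eigenspace of dimension two would contain a vector with a zero entry, so $K$ has simple eigenvalues $\lambda_1<\dots<\lambda_N$. Let $u$ be a unit eigenvector for $\lambda_1$, and set
\[
q=\|I-\eta K\|_{op},\qquad \eta_*=2/(\lambda_1+\lambda_N).
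\]
For $\eta<\eta_*$ we have $q=1-\eta\lambda_1\in(0,1)$.

\section{Dynamics of a Single Preactivation}\label{S:scalar}

Let $\eta<\eta_*$. Fix an index $i$, a vector $c\in\RR^N$ with $c_i\ne0$, and $\xi\in\RR^N\setminus u^\perp$. Choose the sign of $u$ so that $\ip u\xi>0$. The \emph{orbit} of $(\xi,c,\zeta)$ is defined by $r_0=\xi$, $\zeta_0=\zeta$ and
\begin{equation}\label{eq:scalar}
\begin{gathered}
r_{t+1}=(I-\eta K)r_t,\qquad \zeta_{t+1}=\zeta_t+\mu_t-\rho_t\sigma_t,\\
\mu_t=-\eta\sum_{k\ne i}c_kr_{t,k},\qquad \rho_t=\eta c_ir_{t,i},\qquad\sigma_t=\one\{\zeta_t>0\}.
\end{gathered}
\end{equation}
Here $\zeta_t$ models $\sqrt m$ times a preactivation on the input $x_i$. Write $\bar\mu_t=\sum_{s\ge t}\mu_s$, $\bar\rho_t=\sum_{s\ge t}\rho_s$ and
\[
\mathcal E_i(\xi,c)=\{\zeta\colon\zeta_t\to0\},\qquad p=-\frac{\sum_{k\ne i}c_ku_k}{c_iu_i}.
\]

In an \emph{$\eps$-orbit}, $r_0$ and $\zeta_0$ may be off by $\eps$, and $r_{t+1}$ and $\mu_t$ may differ from the formulas in \eqref{eq:scalar} by $\eps\eta\|r_t\|$. In a \emph{loose $\eps$-orbit}, the gate $\sigma_t\in\{0,1\}$ is moreover arbitrary whenever $|\zeta_t|\le\eps\|r_t\|$. For $\eps<\lambda_1$ the residual decays geometrically, so $\zeta_\infty=\lim\zeta_t$ exists. We call $(\xi,c,\zeta)$ \emph{captured} if for some $\eps>0$ all its $\eps$-orbits have $\zeta_\infty=0$. We call it \emph{free} if for some $\eps>0$ they all have $\zeta_\infty\ne0$. Both properties are open.

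\begin{lemma}\label{L:trap}
Let $c_iu_i>0$, $\bar\eta<\eta_*$ and $\bar\eta\lambda_1<\min(p,1-p)$. There are $\eps,S>0$ such that for all $\eta\le\bar\eta$ and $T\ge S/\eta$, a loose $\eps$-orbit has $\zeta_\infty=0$ in each of the following cases:
\begin{enumerate}
\item the gates $\sigma_t$, $t\ge T$, take both values;
\item $-\bar\mu_T\le\zeta_T\le\bar\rho_T-\bar\mu_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
There is $g>0$ such that $I-\eta K$ has norm at most $q-g\eta$ on $u^\perp$ for all $\eta\le\bar\eta$. Write $r_t=a_t(u+e_t)$ with $e_t\perp u$. As long as $\|e_t\|\le\|e_0\|+1$,
\[
a_{t+1}/a_t=q+O(\eps\eta),\qquad \|e_{t+1}\|\le(1-g\eta)\|e_t\|+O(\eps\eta).
\]
For small $\eps$, induction gives $a_t>0$ and $\|e_t\|\le e^{-g\eta t}\|e_0\|+O(\eps)$. So for every small $\gamma>0$ there are $\eps\le\gamma$ and $S$ such that for $t\ge S/\eta$,
\begin{equation}\label{eq:late}
\rho_t=\eta c_iu_ia_t(1+O(\gamma)),\qquad \mu_t=(p+O(\gamma))\rho_t,\qquad \bar\rho_t=\lambda_1^{-1}c_iu_ia_t(1+O(\gamma)).
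\end{equation}
Up to here we have used only $c_i\neq0$. In particular $\rho_t=(1-q+O(\gamma))\bar\rho_t$.

Suppose $\zeta_\infty>0$, so that $\sigma_t=1$ eventually. If $\sigma_\tau=0$ for some $\tau\ge T$, take the last such $\tau$. For small $\gamma$,
\[
\zeta_\infty\le\eps\|r_\tau\|+\bar\mu_\tau-\bar\rho_{\tau+1}=(p-q+O(\gamma))\bar\rho_\tau<0,
\]
a contradiction. Hence $\sigma_t=1$ for all $t\ge T$, and $\zeta_T+\bar\mu_T-\bar\rho_T=\zeta_\infty>0$. This excludes (1) and (2).

If $\zeta_\infty<0$, a last $\tau\ge T$ with $\sigma_\tau=1$ would give
\[
\zeta_\infty\ge-\eps\|r_\tau\|+\bar\mu_\tau-\rho_\tau=(p-1+q+O(\gamma))\bar\rho_\tau>0.
\]
So $\sigma_t=0$ for $t\ge T$ and $\zeta_T+\bar\mu_T<0$, which again excludes (1) and (2).
\end{proof}

\begin{proposition}\label{P:dichotomy}
Let $p\notin\{q,1-q\}$ and $\mathcal E=\mathcal E_i(\xi,c)$. The triple $(\xi,c,\zeta)$ is captured for a.e.\ $\zeta\in\mathcal E$ and free for a.e.\ $\zeta\notin\mathcal E$. The Lebesgue measure $|\mathcal E|$ is zero unless $c_iu_i>0$ and $1-q<p<q$.
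\end{proposition}

\begin{proof}
Discard the $\zeta$ whose orbit hits $0$ at a finite time, and those whose orbit tends to $0$ with an eventually constant gate. Both sets are countable. For any remaining $\zeta$ and any finite horizon, the $\eps$-orbits have the same gates as the orbit for small $\eps$, and converge to it as $\eps\to0$. The motion after time $t$ is at most a constant times $\|r_t\|$. Hence $\zeta\notin\mathcal E$ gives a free triple. If $\zeta\in\mathcal E$, $c_iu_i>0$ and $1-q<p<q$, the triple is captured by Lemma~\ref{L:trap}(1). It remains to show that $|\mathcal E|=0$ in all other cases.

If $c_iu_i<0$, then $\rho_t<0$ from some time $T$ on. The maps $\zeta_t\mapsto\zeta_{t+1}$ then do not decrease distances. So at most one value of $\zeta_T$ leads to $0$, and $\mathcal E$ is finite.

Let $c_iu_i>0$ and $p>q$. Starting at time $t$, the gates $0,1,1,\dots$ produce after $k\ge1$ steps the displacement
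\[
\rho_t\big[p+(p-1)(q+\dots+q^{k-1})+o(1)\big]\ge\rho_t\Big[\min\Big(p,\frac{p-q}{1-q}\Big)+o(1)\Big],
\]
uniformly in $k$ as $t\to\infty$. So there is $a>0$ such that, for large $t$, an orbit with $\zeta_t\in(-a\rho_t,0]$ does follow these gates and has a positive limit.

Take a remaining $\zeta\in\mathcal E$. Its orbit satisfies $|\zeta_t|\le C\rho_t$ for large $t$. At infinitely many times $t$, the value $\zeta_t$ is negative and closer to $0$ than all earlier negative values. For such $t$ and $0<s<|\zeta_t|$, the orbit of $\zeta+s$ is at $\zeta_t+s$ at time $t$. Thus a fraction at least $a/C$ of the interval $(\zeta,\zeta+|\zeta_t|)$ lies outside $\mathcal E$. By Lebesgue's density theorem, $|\mathcal E|=0$. The case $p<1-q$ follows by the reflection $\zeta\mapsto-\zeta$, which replaces $\mu_t$ by $\rho_t-\mu_t$ and $p$ by $1-p$.
\end{proof}

Before the residual settles, $\rho_t$ may be negative. The kink is then repelling, and this could empty the trap. A suitable choice of $c$ prevents it.

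\begin{proposition}\label{P:entry}
Let $q>1/2$ and let $I-\eta K$ be invertible. For a.e.\ $\xi$ there is a captured triple $(\xi,c,\zeta)$ with $i=1$ and $c$ supported on $\{1,2,3\}$.
\end{proposition}

\begin{proof}
For $M>0$ take
\begin{equation}\label{eq:c}
c=\Big(\frac1{u_1},\frac{M-1/2}{u_2},-\frac M{u_3},0,\dots,0\Big),\qquad \ell(r)=\frac{r_3}{u_3}-\frac{r_2}{u_2}.
\end{equation}
Then $p=1/2$, $c_1u_1=1$, and $\rho_t$ does not depend on $M$. Moreover $\bar\mu_t$ equals $M\ell(K^{-1}r_t)$ plus a term independent of $M$. For a.e.\ $\xi$ we have $\ell(K^{-1}r_t)\ne0$ for all $t$. Choose $T_0$ with $\rho_t>0$ for $t\ge T_0$. Then choose $M$ so that $|\bar\mu_t|>\sum_{s\ge0}|\rho_s|$ for all $t<T_0$.

Let $\mathcal E^t$ be the set of positions at time $t$ that lead to $0$. By Lemma~\ref{L:trap}(2), $|\mathcal E^t|>0$ for large $t$. For $t\ge T_0$ the map $\zeta_t\mapsto\zeta_{t+1}$ is onto and is a translation on each half-line. Hence $|\mathcal E^{T_0}|>0$.

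Extend an orbit starting in $\mathcal E^{T_0}$ to the times $t<T_0$ by
\[
\sigma_t=\one\{\bar\mu_t<0\},\qquad\zeta_t=-\bar\mu_t+\sum_{s\ge t}\rho_s\sigma_s .
\]
By the choice of $M$, $\sigma_t=\one\{\zeta_t>0\}$, so this is a true orbit. Thus $\mathcal E^0$ contains a translate of $\mathcal E^{T_0}$, and Proposition~\ref{P:dichotomy} applies.
\end{proof}

\section{Dynamics of the Activation Pattern}\label{S:pattern}

In this section, quantities without an argument are evaluated at $\theta_0$, and $\Delta$ denotes the change from $\theta_0$. Let $\Lambda^l_i=\partial z^l_i/\partial\theta$, so that $\|\Lambda^l_i\|_{op}\lesssim1$. Define
\[
\psi^l_{ik}=\sqrt m\,\Lambda^l_i\nabla f_k\in\RR^m,\qquad g^l_\alpha=1+\sum_k|b^l_{k\alpha}|+\sum_{i,k}|\psi^l_{ik,\alpha}|.
\]
In the linearized network, $g^l_\alpha/\sqrt m$ controls the speed of neuron $\alpha$. The next lemma says that neurons near a kink are not unusually fast. It is proved in Appendix~\ref{A:moments}.

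\begin{lemma}\label{L:moments}
For all $l$ and $i$,
\[
\sum_\alpha(g^l_\alpha)^4\lesssim m,\qquad \sum_\alpha(g^l_\alpha)^4\min\Big(1,\frac1{m(z^l_{i\alpha})^2}\Big)\lesssim\sqrt m .
\]
\end{lemma}

Let $A^l_i(\theta)=\{\alpha\colon z^l_{i\alpha}(\theta)\,z^l_{i\alpha}(\theta_0)\le0\}$. We call $0/1$ gates $\tilde\Gamma^l_i$ \emph{admissible at $\theta$} if they agree with $\Gamma^l_i(\theta)$ at all nonzero preactivations. We write $\tilde b^l_i(\theta),\tilde\delta^l_i(\theta)$ for backpropagation with the weights $\theta$ and such gates. Admissible gates agree with the initial ones outside $A^l_i(\theta)$. If $\|\Delta\theta\|\lesssim1$, then $\|\tilde b^L_i-b^L_i\|\lesssim1$ and
\begin{equation}\label{eq:back}
\|\tilde\delta^l_i-\delta^l_i\|\le\|b^l_i\one_{A^l_i(\theta)}\|+\|\tilde b^l_i-b^l_i\|,\qquad
\|\tilde b^{l-1}_i-b^{l-1}_i\|\lesssim\|\tilde\delta^l_i-\delta^l_i\|+1 .
\end{equation}
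We first record the usual stability of the Jacobian, cf.\ \cite{AZLS}.

\begin{lemma}\label{L:ball}
For every fixed $R$ there is $\eps_m=o_P(1)$ such that WHP the following hold on the ball $B(\theta_0,R)$.
\begin{enumerate}
\item $\|J(\theta)-J(\theta_0)\|_{op}\le\eps_m$, and $\theta\mapsto r(\theta)-J(\theta_0)\theta$ is $\eps_m$-Lipschitz.
\item For each $l\ge1$ the vectors $h^l_1(\theta),\dots,h^l_N(\theta)$ are linearly independent.
\item The part of $J(\theta)$ belonging to those rows of $W^L$ that have no zero preactivation has rank $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Induction on $l$ gives $\|\Delta z^l_i\|\lesssim1$, so (2) follows from \eqref{eq:gram}. Given the lower layers, the entries of $z^l_i$ are Gaussian, so $\lesssim m^{2/3}$ of them lie in $[-m^{-1/3},m^{-1/3}]$. Therefore $|A^l_i(\theta)|\lesssim m^{2/3}$. By Lemma~\ref{L:moments} and Cauchy--Schwarz, $\|g^l\one_{A^l_i(\theta)}\|^2\lesssim m^{5/6}$. Now \eqref{eq:back} gives $\|\Delta J\|_{op}\lesssim m^{-1/12}$. Since $r$ is locally Lipschitz with derivative $J$ a.e., (1) follows. The rows of $W^L$ outside $\bigcup_iA^L_i(\theta)$ contribute $\Sigma^L\circ B^L+o_P(1)$ to $JJ^T$, which gives (3).
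\end{proof}

Consider GD with $q<1$ and write $r_t=r(\theta_t)$. While the iterates stay in the ball, Lemma~\ref{L:ball}(1) gives
\begin{equation}\label{eq:res}
\|r_{t+1}-(I-\eta K)r_t\|\le o_P(1)\,\eta\|r_t\|
\end{equation}
uniformly in $t$. So $r_t$ decays geometrically and the path has length at most a constant times $\|r_0\|$. Taking $R$ large, we see that WHP \eqref{eq:res} holds for all $t$, and
\begin{equation}\label{eq:tame}
\sup_t\|\theta_t-\theta_0\|+\sum_t\|r(\theta_t)\|\lesssim1 .
\end{equation}
The next two propositions apply to any iteration \eqref{eq:alg} that satisfies \eqref{eq:tame}. Such an iteration converges WHP to a point $\theta_\infty$ with $\calL(\theta_\infty)=0$.

\begin{proposition}\label{P:flips}
Uniformly in $t\le\infty$ and in admissible gates,
\[
\sum_{\alpha\in A^l_i(\theta_t)}\big((g^l_\alpha)^2+m(z^l_{i\alpha})^2\big)\lesssim\sqrt m,\qquad
\|\tilde b^l_i(\theta_t)-b^l_i\|+\|\tilde\delta^l_i(\theta_t)-\delta^l_i\|\lesssim m^{1/4}.
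\]
In particular $Z(\theta_\infty)\lesssim\sqrt m$.
\end{proposition}

\begin{proof}
Let $Q=1+\sup_{t\le\infty}\sum_{l,i}\|g^l\one_{A^l_i(\theta_t)}\|^2$, which is finite. By \eqref{eq:back}, the backpropagated vectors change by $\lesssim\sqrt Q$, so $\|J(\theta_t)-J\|_{op}\lesssim\sqrt{Q/m}$. Solving \eqref{eq:alg} gives
\[
\theta_t-\theta_0=-\eta\sum_{s<t}(1-\beta^{t-s})J(\theta_s)^TE_sr(\theta_s)=J^T\pi_t+\omega_t,\qquad\|\pi_t\|\lesssim1,\quad\|\omega_t\|\lesssim\sqrt{Q/m}.
\]
Fix $t$ and $i$, and set $e^l=\sqrt m(\Delta z^l_i-\Lambda^l_i\Delta\theta)$ and $\hat e^l=e^l+\sqrt m\Lambda^l_i\omega_t$. Since $\sqrt m\Lambda^l_iJ^T\pi_t=\sum_k\pi_{t,k}\psi^l_{ik}$,
\begin{equation}\label{eq:coord}
\sqrt m|\Delta z^l_{i\alpha}|\le C_mg^l_\alpha+|\hat e^l_\alpha|,\qquad 1\le C_m=O_P(1).
\end{equation}
We claim that $\|e^l\|,\|\hat e^l\|\lesssim\sqrt Q$. We have $e^1=0$ and
\[
e^{l+1}=m^{-1/2}W^{l+1}\big[\Gamma^l_ie^l+\sqrt m(\Delta h^l_i-\Gamma^l_i\Delta z^l_i)\big]+\Delta W^{l+1}\Delta h^l_i .
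\]
The last term has norm $\lesssim1$. The vector $\Delta h^l_i-\Gamma^l_i\Delta z^l_i$ is supported on $A^l_i(\theta_t)$ and is bounded entrywise by $|\Delta z^l_i|$. By \eqref{eq:coord} and the induction hypothesis, its norm is $\lesssim\sqrt{Q/m}$. This proves the claim. Enlarge $C_m$ so that the sum of $\|\hat e^l\|^2$ over all $l$ and $i$ is at most $C_mQ$.

Let $M=C_m+\sqrt{2C_m}$. For $\alpha\in A^l_i(\theta_t)$ we have $|z^l_{i\alpha}|\le|\Delta z^l_{i\alpha}|$. So by \eqref{eq:coord}, either $\sqrt m|z^l_{i\alpha}|\le Mg^l_\alpha$ or $(g^l_\alpha)^2\le(\hat e^l_\alpha)^2/2C_m$. Indices of the second kind contribute at most $Q/2$ in total. Hence
\[
Q\le1+\frac Q2+M^2\sum_{l,i,\alpha}(g^l_\alpha)^4\min\Big(1,\frac1{m(z^l_{i\alpha})^2}\Big),
\]
and Lemma~\ref{L:moments} gives $Q\lesssim\sqrt m$. The bound on the sum of $m(z^l_{i\alpha})^2$ follows from \eqref{eq:coord}.
\end{proof}

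Let $w_j$ be the $j$-th row of $W^1$. In the next result it is essential that $C_m$ does not depend on the target $b^*$. The proof is in Appendix~\ref{A:tagged}.

\begin{proposition}\label{P:tagged}
Let $L\ge2$. There is $C_m=O_P(1)$ with the following property. For all $b^*\in\RR^N$, $\zeta\in\RR$, $\eps\in(0,1)$ and unit vectors $w\perp x_1$, there is $a>0$ such that WHP at least $a\sqrt m$ indices $j$ satisfy
\[
|\sqrt m\,z^1_{1j}-\zeta|\le1,\qquad\|w_j-w\|\le\eps,\qquad|\tilde b^1_{kj}(\theta_t)-b^*_k|\le C_m
\]
for all $k$, all $t\le\infty$ and all admissible gates. Moreover $\sup_{j,k,t}|b^1_{kj}(\theta_t)|\lesssim\sqrt{\log m}$.
\end{proposition}

\section{Limits of the Gradient Descent Iterations}\label{S:gd}

\begin{theorem}\label{T:deep}
Let $L\ge2$. Consider GD with $\eta<\min(\eta_*,1/(2\lambda_1))$, where $1/\eta$ is not an eigenvalue of $K$. For every $\delta_0>0$ there is $C$ such that for all large $m$ the following hold with probability at least $1-\delta_0$.
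\begin{enumerate}
\item The iterates converge to a point $\theta_\infty$ with $\calL(\theta_\infty)=0$ and $Z(\theta_\infty)\le C\sqrt m$.
\item For every $i$, at least $C^{-1}\sqrt m$ entries of $z^1_i(\theta_\infty)$ are zero.
\item At $\theta_\infty$ no $f_i$ is differentiable, and $\calL$ has no second order Taylor expansion.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) is \eqref{eq:tame} and Proposition~\ref{P:flips}. For the rest it suffices, by relabeling and a union bound, to treat $i=1$.

The set of $\xi$ that admit a captured triple as in Proposition~\ref{P:entry} is open and has full measure. The limit law of $r_0$ has a density. So there are finitely many captured triples $(\xi,c,\zeta)$, each with its tolerance $\eps$, such that for large $m$ we have $\|r_0-\xi\|<\eps$ for one of them with probability at least $1-\delta_0/4$. Fix a number $C'$ such that $C_m\le C'$ in Proposition~\ref{P:tagged} with probability at least $1-\delta_0/4$.

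By Assumption~\ref{A:data} there is a unit vector $w\perp x_1$ with $\ip{x_2}w,\ip{x_3}w>0$ and $\ip{x_k}w\ne0$ for all $k\ne1$. For each of the triples and a large constant $R$, apply Proposition~\ref{P:tagged} with the position $R\zeta$, a small neighborhood of $w$, and
\[
b^*_k=Rc_k/\ip{x_1}{x_k}.
\]
Let $j$ be one of the resulting $a\sqrt m$ neurons. Its row evolves by
\begin{equation}\label{eq:row}
w_j(\theta_{t+1})=w_j(\theta_t)-\frac\eta{\sqrt m}\sum_kr_{t,k}\,\one\{z^1_{kj}(\theta_t)>0\}\,b^1_{kj}(\theta_t)\,x_k .
\end{equation}
It moves by $O_P(m^{-1/2})$ in total, so WHP its gates on $x_2,\dots,x_N$ are those of $w$ at all times. Put $\zeta_t=\sqrt m\,z^1_{1j}(\theta_t)/R$. Then $|\zeta_0-\zeta|\le1/R$. By \eqref{eq:row}, $\zeta_t$ obeys \eqref{eq:scalar} with an error of at most $C_XC'R^{-1}\eta\|r_t\|$, where $C_X$ depends only on $X$. Take $R$ large. Together with \eqref{eq:res}, this shows that $(r_t,\zeta_t)$ is an $\eps$-orbit when $\|r_0-\xi\|<\eps$. Hence $z^1_{1j}(\theta_\infty)=0$, which proves (2).

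For (3), let $r'(e)$ be the one-sided derivative of $r$ at $\theta_\infty$ in the direction $e$. Let $e$ move the row $w_j$ by $x_1$. Then $r_1'(-e)=0$, while $r'_1(e)=m^{-1/2}\|x_1\|^2\,\tilde b^1_{1j}(\theta_\infty)$ for some admissible gates. The latter is nonzero once $|b^*_1|>C'$. So $f_1$ is not differentiable.

By Lemma~\ref{L:ball}(3) there is $e'$ with $J(\theta_\infty)e'=-r'(e)$ that moves only rows of $W^L$ without zero preactivations. Then
\[
r'(e+e')=0,\qquad r'(-e-e')=r'(e)+r'(-e)\ne0 .
\]
Thus $\tau^{-2}\calL(\theta_\infty+\tau(e+e'))$ has different limits as $\tau\downarrow0$ and as $\tau\uparrow0$.
\end{proof}

The condition $\eta\lambda_1<1/2$ is sharp, and beyond it not a single zero remains.

\begin{theorem}\label{T:none}
Let $L\ge1$ and consider GD with $q<1/2$. Then $Z(\theta_\infty)=0$ WHP.
\end{theorem}

The proof is in Appendix~\ref{A:none}. It compares the $2^{at}$ possible gate histories of $a$ vanishing preactivations with the volume, roughly $q^{at}$, of the initial points that can follow one history.

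\begin{remark}
A step size with $q<1/2$ exists exactly when $\lambda_N<3\lambda_1$. This is the case, for example, for three nearly orthonormal inputs and $L=2$. If $\lambda_N\ge3\lambda_1$, Theorem~\ref{T:deep} covers all but finitely many step sizes below $\eta_*$, the step size with the best rate.
\end{remark}

We turn to one hidden layer, the architecture of \cite{PC}. For each $i$, let $w$ be a standard Gaussian vector in $x_i^\perp$ and let $v\sim\mathcal N(0,1)$ be independent of it. Define $c^i=c^i(w,v)$ by $c^i_i=v\|x_i\|^2$ and $c^i_k=v\ip{x_i}{x_k}\one\{\ip{x_k}w>0\}$ for $k\ne i$. The corresponding value of $p$ is
\[
p_i(w)=-\frac1{\|x_i\|^2u_i}\sum_{k\ne i}\one\{\ip{x_k}w>0\}\ip{x_i}{x_k}u_k .
\]
It takes finitely many values and does not depend on $\eta$. Set
\[
\kappa(\xi)=\sum_{i=1}^N\frac{\EE\,|\mathcal E_i(\xi,c^i(w,v))|}{\sqrt{2\pi}\,\|x_i\|},\qquad P_i=\PP\big(1-q<p_i(w)<q\big).
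\]

\begin{theorem}\label{T:shallow}
Let $L=1$. Consider GD with $\eta<\eta_*$, excluding the finitely many $\eta$ for which some $p_i$ takes the value $q$ or $1-q$. Then
\[
Z(\theta_\infty)/\sqrt m-\kappa(r_0)\to0\qquad\text{in probability.}
\]
On $\RR^N\setminus u^\perp$ the function $\kappa$ is continuous, and it vanishes identically if and only if all $P_i$ are zero. Moreover
\begin{equation}\label{eq:kappa}
\kappa(su)=\frac{|s|}{2\pi\lambda_1}\sum_{i=1}^N\|x_i\|\,|u_i|\,P_i\qquad(s\neq0).
\end{equation}
If $\nu=0$ and $N\le d$, then some $P_i$ is positive for all small $\eta$.
\end{theorem}

The proof is in Appendix~\ref{A:shallow}. When some $P_i$ is positive, a shallow NN thus ends with order $\sqrt m$ zeros with probability bounded away from zero. We do not claim that this probability is close to one, because a shallow neuron does not have the freedom in $c$ used in Proposition~\ref{P:entry}.

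\section{Limits of the Stochastic Gradient Descent Iterations}\label{S:sgd}

\begin{theorem}\label{T:sgd}
Let $L\ge2$, $n\ge1$, $\beta\in[0,1)$ and $\delta_0>0$. There is $\eta_0>0$ such that for every $\eta<\eta_0$ and every rule for forming the batches of each epoch, the iteration \eqref{eq:alg} satisfies (1)--(3) of Theorem~\ref{T:deep} for some $C$, with probability at least $1-\delta_0$ for all large $m$.
\end{theorem}

We need a version of Proposition~\ref{P:entry} that is uniform in the step size. As in \cite{PC}, we pass through a differential inclusion on a finite time interval. Lemma~\ref{L:trap} then takes over.

\begin{lemma}\label{L:small}
For a.e.\ $\xi$ there are $c$ as in \eqref{eq:c}, $\zeta\in\RR$ and $\eps>0$ such that for all $\eta\le\eps$, every loose $\eps$-orbit of $(\xi,c,\zeta)$ with $i=1$ has $\zeta_\infty=0$.
\end{lemma}

\begin{proof}
Let $r(\tau)=e^{-\tau K}\xi$ and
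\[
\rho(\tau)=\frac{r_1(\tau)}{u_1},\qquad\mu(\tau)=\frac{r_2(\tau)}{2u_2}+M\ell(r(\tau)),\qquad\bar\mu(\tau)=\int_\tau^\infty\mu,\qquad H=\int_0^\infty|\rho| .
\]
For a.e.\ $\xi$ the functions $\ell(r(\tau))$ and $\ell(K^{-1}r(\tau))$ have no common zero. Indeed, if $\ell$ and $\ell\circ K^{-1}$ are proportional, both functions are nonzero multiples of $\ell(\xi)$. Otherwise the exceptional $\xi$ lie in a smooth one-parameter family of subspaces of codimension two.

Choose $S_0$ with $\rho>0$ on $[S_0,\infty)$, and consider
\begin{equation}\label{eq:DI}
\dot\zeta\in\mu-\rho\,\partial\phi(\zeta),\qquad|\zeta(0)+\bar\mu(0)|\le H+1 ,
\end{equation}
where $\partial\phi(0)=[0,1]$. Solutions exist \cite{Fil}, and they all satisfy $|\zeta+\bar\mu|\le2H+1$. So at a zero $\tau\le S_0$ of $\zeta$ we have $\ell(K^{-1}r(\tau))=O(1/M)$. For large $M$, compactness then bounds $|\ell(r(\tau))|$ below by a constant, and $|\mu(\tau)|>|\rho(\tau)|$. Fix such an $M$. On $[0,S_0]$ the solutions cross zero transversally. On $[S_0,\infty)$ the right-hand side of \eqref{eq:DI} is nonincreasing in $\zeta$. Hence solutions are unique, and therefore continuous in $\zeta(0)$.

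Take $S$ from Lemma~\ref{L:trap} with $\bar\eta=1/(4\lambda_N)$, enlarged so that $|\bar\mu(S)|<1$. The two extreme initial values in \eqref{eq:DI} give opposite signs of $\zeta(S)$. So some initial value $\zeta$ gives $\zeta(S)=0$.

Interpolate the loose $\eps$-orbits of $(\xi,c,\zeta)$ linearly in the time $\tau=\eta t$. They are uniformly Lipschitz, and every limit point as $\eta\le\eps\to0$ solves \eqref{eq:DI} with initial value $\zeta$. For $T=\lceil S/\eta\rceil$ it follows that $\zeta_T\to0$, uniformly over these orbits. By \eqref{eq:late}, $\bar\mu_T$ and $\bar\rho_T-\bar\mu_T$ stay above a positive constant. Lemma~\ref{L:trap}(2) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:sgd}]
Let $\vartheta_t=\theta_t+\frac\beta{1-\beta}(\theta_t-\theta_{t-1})$ and $\hat r_t=r(\vartheta_t)$. Then
\begin{equation}\label{eq:aux}
\vartheta_{t+1}=\vartheta_t-\eta J(\theta_t)^TE_tr(\theta_t).
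\end{equation}
On the ball of Lemma~\ref{L:ball}, both $\|J\|_{op}$ and the Lipschitz constant of $r$ are WHP at most $G=\sqrt{\lambda_N}+1$. We claim that for small $\eta$, while the iterates stay in the ball, $\|\theta_t-\theta_{t-1}\|\le3G\eta\|\hat r_t\|$. If this holds at time $t$, then $r(\theta_t)$ and $\hat r_{t+1}$ both equal $\hat r_t+O(\eta)\|\hat r_t\|$. Therefore
\[
\|\theta_{t+1}-\theta_t\|\le(3\beta+2(1-\beta))G\eta\|\hat r_t\|\le3G\eta\|\hat r_{t+1}\|,
\]
which proves the claim. Summing \eqref{eq:aux} over an epoch gives
\[
\|\hat r_{(e+1)n}-(I-\eta K)\hat r_{en}\|\le(O(\eta)+o_P(1))\,\eta\|\hat r_{en}\|,
\]
where the constant in $O(\eta)$ depends only on $K,n,\beta$. As for GD, the iterates stay in a large ball and \eqref{eq:tame} holds. So Propositions~\ref{P:flips} and~\ref{P:tagged} apply.

Now repeat the proof of Theorem~\ref{T:deep} with finitely many triples from Lemma~\ref{L:small}. For a selected neuron $j$ put $\zeta_e=\sqrt m\,z^1_{1j}(\vartheta_{en})/R$. Let $\sigma_e$ be its gate on $x_1$ at the step of epoch $e$ that uses $x_1$. By \eqref{eq:aux}, $\zeta_e$ obeys \eqref{eq:scalar} with the residuals $\hat r_{en}$ and the gates $\sigma_e$, up to an error $O(\eta+C'/R)\,\eta\|\hat r_{en}\|$.

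The norm of the residual changes by a factor $1+O(\eta)$ per step, so $\sum_{s\le t}\beta^{t-s}\|r(\theta_s)\|=O(\|\hat r_t\|)$. Hence, throughout epoch $e$,
\[
|\sqrt m\,z^1_{1j}(\theta_t)/R-\zeta_e|=O(\eta)\|\hat r_{en}\| .
\]
For $R\ge C'$ the constants in the last two estimates depend only on $X,K,n,\beta$ and the triple. Choose first $\eta_0$ small and then $R$ large. Then $(\hat r_{en},\zeta_e)$ is a loose $\eps$-orbit, and $z^1_{1j}(\theta_\infty)=0$. The proof of (3) is unchanged.
\end{proof}

\section{Conclusions and Future Work}\label{S:concl}

Wide deep ReLU networks trained to zero loss typically end at corners, although their outputs are well approximated by a linear model. A theory that assumes a twice differentiable minimum does not cover these limits.

Our theorems are asymptotic in the width, with fixed data. They give a mechanism for the observations of \cite{PC}, but no quantitative prediction at the small widths used there. The dependence of the count on $N$ is open, as is its order outside the kernel regime. We have also not treated sampling with replacement, step sizes above $\eta_*$ with $q\ge1/2$, or lower bounds in layers other than the first.

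\appendix

\section{Proof of Lemma~\ref{L:generic}}\label{A:generic}

Only the condition on eigenvectors needs proof. By homogeneity $K=\varrho K^\circ\varrho$, where $\varrho=\dg(\|x_i\|)$ and $K^\circ$ depends only on the directions of the inputs. An off-diagonal entry of $K^\circ$ is an analytic function of the angle in $(0,\pi)$, and it is positive for small angles. So for almost all directions $K^\circ$ has no zero entry. Fix such directions.

Suppose $Ke=\lambda e$, where $e$ has support $S\ne\{1,\dots,N\}$. Then $w=\varrho e$ satisfies $K^\circ w=\lambda\varrho^{-2}w$. For $k\notin S$ this gives $(K^\circ w)_k=0$, a nontrivial linear condition on $w\in\RR^S$. For $k\in S$ it gives $\varrho_k^2=\lambda w_k/(K^\circ w)_k$. So $(\varrho_k)_{k\in S}$ is a smooth function of $\lambda$ and of the direction of $w$, that is, of at most $|S|-1$ parameters. Such $\varrho$ form a null set. \qed

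\section{Proof of Lemma~\ref{L:moments}}\label{A:moments}

Fix $l$. Write $z_\alpha=(z^l_{k\alpha})_k\in\RR^N$, and let $\mathcal G$ be generated by $W^1,\dots,W^{l-1}$ and all $z_\alpha$. Let $P_l$ be the orthogonal projection onto the span of $h^l_1,\dots,h^l_N$. By \eqref{eq:gram} and positive definiteness, for $l\ge1$,
\begin{equation}\label{eq:proj}
\|P_lx\|\lesssim m^{-1/2}\max_k|\ip{h^l_k}x|\qquad(x\in\RR^m).
\end{equation}
Call a random variable \emph{standard} if it is a centered Gaussian of variance at most one, conditionally on some $\sigma$-field containing $\mathcal G$. We show that
\begin{equation}\label{eq:Y}
g^l_\alpha\lesssim Y_\alpha:=1+\|z_\alpha\|+\sum_s|G_{\alpha,s}|,
\end{equation}
with a bounded number of standard variables $G_{\alpha,s}$.

\emph{The vectors $b^l_k$.} For $l=L$ the entries $v_\alpha$ are standard. For $l<L$, \eqref{eq:proj} gives $|(P_lb^l_k)_\alpha|\le\|P_le_\alpha\|\|b^l_k\|\lesssim\|z_\alpha\|$. Next,
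\[
(I-P_l)b^l_k=m^{-1/2}\big(W^{l+1}(I-P_l)\big)^T\delta^{l+1}_k .
\]
The vector $\delta^{l+1}_k$ depends on $W^{l+1}$ only through $W^{l+1}P_l$. Given the lower layers, this matrix is independent of $W^{l+1}(I-P_l)$. So each entry of $(I-P_l)b^l_k$ is a standard variable times $m^{-1/2}\|\delta^{l+1}_k\|\lesssim1$.

\emph{The vectors $\psi^l_{ik}$.} Write $W=W^l$ and $\delta=\delta^l_k$. By the chain rule,
\[
\psi^l_{ik}=\Lambda^l_i(\Lambda^l_k)^T\delta=m^{-1}\ip{h^{l-1}_i}{h^{l-1}_k}\,\delta+m^{-1}WMW^T\delta,\qquad M=\Gamma^{l-1}_i\Lambda^{l-1}_i(\Lambda^{l-1}_k)^T\Gamma^{l-1}_k .
\]
Here $M=0$ for $l=1$. In general $M$ depends only on the lower layers, and $\|M\|_{op}\lesssim1$. The first term is covered by the bound on $b^l_k$. For $l\ge2$, split the $\alpha$-th row of $W$ as $V_\alpha+U_\alpha$, where $V_\alpha$ is its image under $P_{l-1}$. By \eqref{eq:proj}, $\|V_\alpha\|\lesssim\|z_\alpha\|$. The $\alpha$-th entry of the second term is
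\[
m^{-1}\ip{V_\alpha}{MW^T\delta}+m^{-1}\delta_\alpha\ip{U_\alpha}{MU_\alpha}+m^{-1}\ip{U_\alpha}{M(W^T\delta-\delta_\alpha U_\alpha)} .
\]
The first two summands are $\lesssim\|z_\alpha\|+|b^l_{k\alpha}|$. The vector $M(W^T\delta-\delta_\alpha U_\alpha)$ does not depend on $U_\alpha$ and has norm $\lesssim m$. So the third summand is a standard variable times a factor $\lesssim1$. This proves \eqref{eq:Y}.

We have $\EE[Y_\alpha^4\mid\mathcal G]\le C(1+\|z_\alpha\|)^4$. Given the lower layers, $z_\alpha$ is a centered Gaussian vector whose covariance tends to $\Sigma^l$ in probability. When this covariance is close to $\Sigma^l$, the conditional expectations satisfy $\EE(1+\|z_\alpha\|)^4\le C$ and
\[
\EE\Big[(1+\|z_\alpha\|)^4\min\Big(1,\frac1{m(z^l_{i\alpha})^2}\Big)\Big]\le C\int_\RR\min\Big(1,\frac1{ms^2}\Big)ds=\frac{4C}{\sqrt m}.
\]
Sum over $\alpha$ and apply Markov's inequality. \qed

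\section{Proof of Proposition~\ref{P:tagged}}\label{A:tagged}

\emph{Step 1: a bound valid at all times.} For $\omega\in\RR^m$ define $\gamma^2_k(\omega)=\omega$ and $\gamma^{l+1}_k=m^{-1/2}W^{l+1}\Gamma^l_k\gamma^l_k$. Fix $k$, $t$ and admissible gates at $\theta_t$, and write $A^l=A^l_k(\theta_t)$. For $2\le l<L$,
\[
\ip{\gamma^l_k}{\tilde\delta^l_k-\delta^l_k}=\ip{\gamma^l_k}{(\tilde\Gamma^l_k-\Gamma^l_k)\tilde b^l_k}+m^{-1/2}\ip{\Delta W^{l+1}\Gamma^l_k\gamma^l_k}{\tilde\delta^{l+1}_k}+\ip{\gamma^{l+1}_k}{\tilde\delta^{l+1}_k-\delta^{l+1}_k}.
\]
For $l=L$ the last two terms are replaced by $\ip{\Gamma^L_k\gamma^L_k}{\Delta v}$. The terms with $\Delta W$ or $\Delta v$ are $\lesssim\|\omega\|$. Proposition~\ref{P:flips} gives $\|\tilde b^l_k\one_{A^l}\|\lesssim m^{1/4}$. Hence, uniformly in $\omega$,
\begin{equation}\label{eq:tele}
|\ip\omega{\tilde\delta^2_k-\delta^2_k}|\lesssim\|\omega\|+m^{1/4}\max_{l\ge2}\|\gamma^l_k(\omega)\one_{A^l}\| .
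\end{equation}
Let
\[
S(\omega)=\sum_{l\ge2}\sum_{k,\alpha}\gamma^l_{k\alpha}(\omega)^2\,\one\{\sqrt m|z^l_{k\alpha}|\le|\gamma^l_{k\alpha}(\omega)|\}.
\]
An entry of $\gamma^l_k$ that is not counted in $S(\omega)$ has square at most $m(z^l_{k\alpha})^2$. So Proposition~\ref{P:flips} gives
\begin{equation}\label{eq:S}
\|\gamma^l_k(\omega)\one_{A^l}\|^2\lesssim S(\omega)+\sqrt m .
\end{equation}
Note that $S(\omega)$ involves only the initialization.

\emph{Step 2: independent columns.} Let $P=P_1$ be as in Appendix~\ref{A:moments}, and let $\mathcal F$ be generated by $W^1$, $W^2P$, $W^3,\dots,W^L$ and $v$. All initial preactivations, the vectors $\delta^2_k$ and the linear maps $\gamma^l_k$ are $\mathcal F$-measurable. Let $W'$ be an independent copy of $W^2$. The columns $\omega_j$ of $W^2(I-P)+W'P$ are independent standard Gaussian vectors, independent of $\mathcal F$.

The $j$-th column of $W^2$ differs from $\omega_j$ by $(W^2-W')Pe_j$, which has norm $\lesssim\|w_j\|$ by \eqref{eq:proj}. Training moves this column by $\lesssim1$. Thus
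\begin{equation}\label{eq:col}
|\tilde b^1_{kj}(\theta_t)-m^{-1/2}\ip{\omega_j}{\tilde\delta^2_k}|\lesssim1+\|w_j\| .
\end{equation}
Given $\mathcal F$, the variables $\gamma^l_{k\alpha}(\omega_j)$ and $\hat b_{kj}=m^{-1/2}\ip{\omega_j}{\delta^2_k}$ are centered Gaussians with variance $\lesssim1$. By a union bound they are all $\lesssim\sqrt{\log m}$, as are all $\|w_j\|$. Also $\|\omega_j\|\lesssim\sqrt m$ and $|A^l|\lesssim\sqrt m$. So \eqref{eq:tele} and \eqref{eq:col} give the last claim of the proposition.

\emph{Step 3: selection.} Write $\omega_j=\omega_j'+\omega_j''$, where $\omega'_j$ is the projection onto the span of the $\delta^2_k$. Given $\mathcal F$, the two parts are independent. Let $s=\EE[S(\omega_j'')\mid\mathcal F]$, which does not depend on $j$. Gaussian second and fourth moments and Lemma~\ref{L:moments} give
\[
s\lesssim\sum_{l,k,\alpha}\min\Big(1,\frac1{m(z^l_{k\alpha})^2}\Big)\lesssim\sqrt m .
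\]
Call $j$ \emph{good} if
\[
\|\omega''_j\|\le2\sqrt m,\qquad S(\omega''_j)\le4s,\qquad\max_k|\hat b_{kj}-b^*_k|\le1 .
\]
By Markov's inequality, the first two conditions hold together with conditional probability at least $1/2$. The third depends only on $\omega'_j$. Its conditional probability tends to a positive constant, because the covariance of $(\hat b_{kj})_k$ tends to the positive definite matrix $B^2$.

The conditions $|\sqrt mz^1_{1j}-\zeta|\le1$ and $\|w_j-w\|\le\eps$ are $\mathcal F$-measurable. The number of $j$ satisfying them is binomial with mean of order $\sqrt m$. By conditional independence, WHP at least $a\sqrt m$ of these $j$ are good.

For such $j$, \eqref{eq:tele} and \eqref{eq:S} give $m^{-1/2}|\ip{\omega''_j}{\tilde\delta^2_k-\delta^2_k}|\lesssim1$, with a constant that does not involve $b^*$. WHP $\|\omega'_j\|$ is at most a constant depending on $b^*$. So Proposition~\ref{P:flips} gives $m^{-1/2}|\ip{\omega'_j}{\tilde\delta^2_k-\delta^2_k}|=O_P(m^{-1/4})$, which is at most $1$ WHP. Since $\|w_j\|\le2$, \eqref{eq:col} completes the proof. \qed

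\section{Proof of Theorem~\ref{T:none}}\label{A:none}

By \eqref{eq:row}, every row of $W^1$ moves by $\lesssim\sqrt{\log m/m}$. Here we use Proposition~\ref{P:tagged} for $L\ge2$, and $b^1_k=v$ for $L=1$. Since $d\ge3$, WHP all initial rows have norm at least $m^{-2/5}$. So WHP no row of $W^1$ vanishes at $\theta_\infty$. Call an initial point \emph{bad} if its limit has a zero preactivation but no zero row of $W^1$.

Fix $\bar q\in(q,1/2)$, then $\gamma>0$ with $2\bar q<(1-\gamma)^N$, then a large $R$, and finally a sufficiently small $\eps$. For a gate pattern $s$, let $r^s$ be the polynomial map obtained from $r$ by freezing the gates at $s$. The outputs are then multilinear in the layers, with normalization $m^{-L/2}$. So their second derivatives have operator norm $\lesssim m^{-1/2}$ on $B(\theta_0,R)$.

Therefore, with probability arbitrarily close to one for large $R$ and $m$, the point $\bar\theta=\theta_0$ has the following properties, where $B=B(\bar\theta,R)$ and $\bar J=J(\bar\theta)$.
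\begin{itemize}
\item Lemma~\ref{L:ball} holds on $B$ with $\eps_m\le\eps$, and $\|I-\eta\bar J\bar J^T\|_{op}\le\bar q$.
\item For every pattern $s$ that occurs in $B$, we have $\|Dr^s-\bar J\|\le\eps$ and $\|D^2r^s\|\le\eps$ on all of $B$.
\item GD started anywhere in $B(\bar\theta,1)$ stays in $B$, and $\|r_t\|+\|\theta_t-\theta_\infty\|\le C\bar q^t$.
\end{itemize}
We show that for any $\bar\theta$ with these properties, the bad points of $B(\bar\theta,1)$ form a null set. Countably many of these balls cover all such $\bar\theta$, and $\theta_0$ has a density, so the theorem follows. From now on $m$ is fixed, and $k=D-N$.

\emph{Step 1: the possible limits.} Let $\theta^*\in B$ have zero loss and no zero row of $W^1$. Let $A$ be its set of zero preactivations, with $a=|A|\ge1$. We claim that, with the gates frozen at $\theta^*$, the gradients of $r_1,\dots,r_N$ and of the preactivations in $A$ are linearly independent.

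Consider a vanishing linear combination. By Lemma~\ref{L:ball}(3), the coefficients of the $r_i$ are zero. Take the highest layer $l$ with a nonzero coefficient, and restrict to the corresponding row of $W^l$. This gives a nontrivial linear relation among the $h^{l-1}_i$. For $l\ge2$ it contradicts Lemma~\ref{L:ball}(2). For $l=1$ it involves only inputs orthogonal to a nonzero row, and these are independent by Assumption~\ref{A:data}. This proves the claim.

So the limits with zero set $A$ are covered by countably many compact pieces $\mathcal M$ of $(k-a)$-dimensional manifolds. Fix $A$, $\mathcal M$, a time $T$, and an affine plane parallel to $V=\ker\bar J$. Let $F$ be the set of points of this plane in $B(\bar\theta,1)$ whose limit lies in $\mathcal M$ and whose gates outside $A$ are constant from time $T$ on. By Fubini's theorem and countable unions, it suffices to prove $\mathcal H^k(F)=0$, where $\mathcal H^k$ is the $k$-dimensional Hausdorff measure.

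\emph{Step 2: one gate history.} With the pattern $s$, a GD step is $\Phi_s(\theta)=\theta-\eta(Dr^s)^Tr^s$. On $B$ we have $D\Phi_s=I-\eta\bar J^T\bar J+O(\eps)$. The matrix $I-\eta\bar J^T\bar J$ is the identity on $V$ and has norm at most $\bar q$ on $V^\perp$. So every matrix within $O(\eps)$ of it preserves the cone
\[
\mathcal C=\{x\colon\|x_{V^\perp}\|\le\gamma\|x_V\|\}
\]
and multiplies lengths in $\mathcal C$ by at least $1-\gamma$.

Split $F$ according to the patterns $\mathbf s=(s_0,\dots,s_{t-1})$ of the first $t$ iterates. There are at most $C2^{at}$ nonempty parts $F_{\mathbf s}$. Here and below the constants do not depend on $t$. Let $\Phi_{\mathbf s}=\Phi_{s_{t-1}}\circ\dots\circ\Phi_{s_0}$. Since $B$ is convex, the difference of two trajectories from $F_{\mathbf s}$ stays in $\mathcal C\setminus\{0\}$. So $\Phi_{\mathbf s}$ is injective on $F_{\mathbf s}$, and its image is a $\gamma$-Lipschitz graph over a subset of $V$.

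This image lies within $C\bar q^t$ of $\mathcal M$. It is therefore covered by $C\bar q^{-(k-a)t}$ balls of radius $\bar q^t$, and each of them meets it in measure at most $C\bar q^{kt}$. Hence
\[
\mathcal H^k(\Phi_{\mathbf s}(F_{\mathbf s}))\le C\bar q^{at}.
\]

\emph{Step 3: volume.} At the $\tau$-th iterate of a trajectory, $D\Phi_{s_\tau}=I-\eta J^TJ+O(\eps\bar q^\tau)$ with $J=J(\theta_\tau)$. Restrict $I-\eta J^TJ$ to a $k$-dimensional subspace contained in $\mathcal C$. All its singular values are at least $1-\gamma$. All but $N$ of them are at least $1$, because it is the identity on $\ker J$. The error terms are summable in $\tau$. So the $k$-dimensional Jacobian of $\Phi_{\mathbf s}$ on $F_{\mathbf s}$ is at least $C^{-1}(1-\gamma)^{Nt}$. By the area formula,
\[
\mathcal H^k(F)\le C\,(2\bar q)^{at}(1-\gamma)^{-Nt}\to0\qquad(t\to\infty).
\]
\qed

\section{Proof of Theorem~\ref{T:shallow}}\label{A:shallow}

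Fix $i$. Attach to neuron $j$ the point $(\zeta_j,w_j^\perp,v_j)\in\RR\times x_i^\perp\times\RR$. Here $\zeta_j=\sqrt m\ip{x_i}{w_j}$, and $w_j^\perp$ is the projection of $w_j$ onto $x_i^\perp$, all at initialization. Let $\mathfrak m$ be the product of $(\sqrt{2\pi}\|x_i\|)^{-1}d\zeta$ with the standard Gaussian laws. The number of points in a bounded open set $U$ is binomial, and it equals $(\mathfrak m(U)+o_P(1))\sqrt m$. The $i$-th term of $\kappa(\xi)$ is the $\mathfrak m$-measure of $\{\zeta\in\mathcal E_i(\xi,c^i(w,v))\}$.

\emph{Truncation.} A GD step changes $(w_j,v_j)$ by at most $Cm^{-1/2}\|r_t\|$ times its current norm. By \eqref{eq:tame} and Gr\"onwall's lemma, its total motion is $\lesssim m^{-1/2}(\|w_j\|+|v_j|)$. So $z^1_{ij}(\theta_\infty)=0$ forces $|\zeta_j|\lesssim\|w_j^\perp\|+|v_j|$. Let
\[
\mathcal B=\{|\zeta|<R^2,\ \|w\|+|v|<R\}.
\]
For fixed $C$, the measure $\mathfrak m(\{|\zeta|\le C(\|w\|+|v|)\}\setminus\mathcal B)$ tends to $0$ as $R\to\infty$. The expected number of points in any set is at most $\sqrt m$ times its measure. So the neurons outside $\mathcal B$ contribute a negligible amount to $Z/\sqrt m$ as $R\to\infty$. The same holds for $\kappa(\xi)$, locally uniformly in $\xi$, since $|\zeta|\le C|v|\|\xi\|$ on $\mathcal E_i(\xi,c^i)$. It suffices to work in $\mathcal B$.

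\emph{Counting.} Fix $\xi\notin u^\perp$ and $\gamma>0$. By Proposition~\ref{P:dichotomy}, $\mathfrak m$-a.e.\ point of $\mathcal B$ gives a captured or a free triple $(\xi,c^i(w,v),\zeta)$, and has $\ip{x_k}w\ne0$ for $k\ne i$. These conditions are open. So there are $\eps>0$ and open sets $U_1,U_2\subset\mathcal B$, covering all but $\gamma$ of its measure, with the following properties:
\begin{itemize}
\item on both sets, $|\ip{x_k}w|\ge\eps$ for $k\ne i$;
\item all $\eps$-orbits from $U_1$ tend to zero, and no $\eps$-orbit from $U_2$ does.
\end{itemize}
The neurons in $\mathcal B$ move by $O_P(m^{-1/2})$. By \eqref{eq:res} and \eqref{eq:row}, WHP on the event $\|r_0-\xi\|<\eps$, every neuron starting in $U_1\cup U_2$ follows an $\eps$-orbit. On this event, the number of neurons from $\mathcal B$ with $z^1_{ij}(\theta_\infty)=0$, divided by $\sqrt m$, is within $\gamma+o_P(1)$ of $\mathfrak m(U_1)$.

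For $\|\xi'-\xi\|<\eps$, the contribution of $\mathcal B$ to the $i$-th term of $\kappa(\xi')$ is also within $\gamma$ of $\mathfrak m(U_1)$. This proves that $\kappa$ is continuous off $u^\perp$. Covering a compact subset of $\RR^N\setminus u^\perp$ by finitely many such balls proves the convergence in probability.

\emph{The value of $\kappa$.} If all $P_i$ vanish, then $\kappa=0$ off $u^\perp$ by Proposition~\ref{P:dichotomy}. Let $\xi=su$, where we may assume $s>0$. For the exact orbit, \eqref{eq:late} holds without error terms from $t=0$. If $vu_i>0$ and $1-q<p_i(w)<q$, the proof of Lemma~\ref{L:trap} gives $\mathcal E_i\supset[-\bar\mu_0,\bar\rho_0-\bar\mu_0]$. The reverse inclusion holds because all $\rho_t$ are positive. This interval has length $\bar\rho_0=svu_i\|x_i\|^2/\lambda_1$. In all other cases $|\mathcal E_i|=0$. Since $\EE\max(vu_i,0)=|u_i|/\sqrt{2\pi}$, we obtain \eqref{eq:kappa}.

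Finally let $\nu=0$ and $N\le d$, so that $K=XX^T\circ\Pi^1$. No coordinate vector is an eigenvector of $K$, so $\lambda_1<K_{ii}$ for every $i$. From
\[
\lambda_1=\sum_iu_i^2K_{ii}+\sum_{i\ne k}u_iu_k\ip{x_i}{x_k}\Pi^1_{ik}
\]
we get a pair $i\ne k$ with $u_iu_k\ip{x_i}{x_k}<0$. Order it so that $|u_k|\|x_k\|\le|u_i|\|x_i\|$. The inputs are linearly independent, so with positive probability $x_k$ is the only input with $\ip{x_k}w>0$. On this event
\[
p_i(w)=-\frac{u_k\ip{x_i}{x_k}}{u_i\|x_i\|^2}\in(0,1).
\]
Hence $P_i>0$ for small $\eta$. \qed

\end{document}
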